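# DEPENDENT CENSORING AT A NEARLY PARAMETRIC RATE: SURVIVAL CURVES UNDER BOUNDED FRAILTY AND GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When dropout depends on prognosis, censored records do not in general determine the survival curve. A recent two-channel diffusion on $(\log T^\star,\log C)$ therefore assumes that the two times are independent given covariates. We show that the Gaussian structure of such a model can replace that assumption, if the data share it. Let the two log-times be an unobserved frailty vector, with an arbitrary law on a fixed bounded set, plus independent Gaussian noise. The noise covariance is unknown within a compact set of positive definite matrices with $\Sigma_{12}\ne\Sigma_{11}$. We prove that the minimax risk for the law of $T^\star$, in total variation, is
$$n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}.$$
Maximum likelihood attains this rate without covariates or a specified copula, even when follow-up ends at a fixed time. Yet the joint law of the two times is not identified. For known covariance we also find the exact Gaussian tail threshold at which an unbounded frailty destroys identification of the survival curve.

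## 1 INTRODUCTION

A right-censored study records, for each subject, the smaller of an event time $T^\star$ and a dropout time $C$, together with which one it was. Tsiatis (1975) showed that any such data are reproduced by a pair of independent times. Without further assumptions, dependence cannot be detected, and the survival curve is known only up to the bounds of Peterson (1976).

Anonymous (2027) fits both times with one diffusion, FATUM, which adds Gaussian noise to $(\log T^\star,\log C)$. The fitted law generates cohorts under new dropout regimes. That paper assumes $T^\star\perp C\mid X$ and leaves dependent censoring open. Its forward process suggests the model
$$(\log T^\star,\log C)=A+\xi,\qquad A\sim\mu,\quad \xi\sim\mathcal N(0,\Sigma),\quad A\perp\xi. \tag{1}$$
Here $A$ is a frailty: it collects the effects of all subject characteristics, measured or not, on both log-times. Its coordinates may depend on each other in any way.

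The unknown $\mu$ is a law on the plane, while the data reveal two functions of one variable. Indeed $\mu$ is not identified. We prove that, for bounded frailty and $\Sigma_{12}\neq\Sigma_{11}$, this ambiguity does not affect the survival curve and costs only a factor $n^{o(1)}$ in estimating it.

**Contributions.** ***A stability inequality.*** Suppose the frailty is bounded and $\Sigma$ lies in a compact positive definite set avoiding $\Sigma_{12}=\Sigma_{11}$. Two models whose record laws are $\varepsilon$ apart have event-time laws at most $\varepsilon^{1-o(1)}$ apart (Theorem 1). This extends to conditional and approximately specified models (Corollary 1).

***The minimax rate.*** In the same class, maximum likelihood has risk at most $n^{-1/2}\exp\{O(\log n/\log\log n)\}$. A lower bound of the same form holds even for one survival probability with $\Sigma$ known (Theorem 2).

***A sharp threshold.*** For known $\Sigma$ with $\Sigma_{12}\ne\Sigma_{11}$, boundedness can be relaxed to a Gaussian bound on one tail of one linear combination of $A$. We find the exact constant at which identification fails (Theorem 3).

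***A limit on cohort synthesis.*** The cohort obtained by rescaling each subject's own dropout time by $\lambda\neq1$ is not identified (Proposition 1).

## 2 BACKGROUND

Write $\phi$ and $\bar\Phi$ for the standard normal density and survival function, $\phi_\nu$ for the $\mathcal N(0,\nu^2)$ density, and $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density. Model (1) is the Gaussian location mixture $\mu*\varphi_\Sigma$. With bounded $\mu$ and complete data, such densities can be estimated at rate $n^{-1/2}$ up to logarithms (Ghosal & van der Vaart, 2001; Zhang, 2009). Censoring introduces the Mills ratio
$$R(z):=\frac{\bar\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zu-u^2/2}\,du. \tag{2}$$
It is entire, with $|R(z)|\le\sqrt{2\pi}\,e^{|z|^2/2}$. For real $y$, it satisfies $0<R(y)\le2$ when $y\ge0$ and $R(y)\ge e^{y^2/2}$ when $y\le0$.

### 2.1 RELATED WORK

*Known-copula methods* leave the margins free and specify the dependence completely (Zheng & Klein, 1995). *Parametric models* can learn the dependence. The bivariate normal, which is (1) with constant $A$, is identified (Nádas, 1971; Basu & Ghosh, 1978). Czado & Van Keilegom (2023) treat parametric copulas with parametric margins. They read each margin from a tail in which the competing time is negligible. That is the closest earlier idea to ours, and we use it for infinite-dimensional margins. Deresa & Van Keilegom (2024) allow a Cox model for one margin, keeping the other margin and the copula parametric.

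*Covariate-based methods* obtain nonparametric identification from regressors (Heckman & Honoré, 1989; Abbring & van den Berg, 2003). Tedesco (2026) needs only one excluded covariate when the copula is Archimedean. Our model needs no covariate, and instead restricts the shape of the noise. We know of no published minimax rate for dependent censoring without covariates in which both margins and the dependence are infinite-dimensional.

*Gaussian mixture theory* supplies several tools. Our likelihood bound follows Wong & Shen (1995) and Zhang (2009). Our lower bound uses moment matching, as in Wu & Yang (2020). Schwarz & Van Bellegem (2010) identify a noise variance from a support restriction. An exponent of the form $1-\Theta(1/\log\log(1/\varepsilon))$ also arises when comparing Hellinger and total variation distances between fully observed mixtures (Jung & Gao, 2026). The positive half of Theorem 3 adapts the proof of Hardy's (1933) uncertainty principle.

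## 3 METHOD

### 3.1 TWO LOG-TIMES AND ONE RECORD

Put $Z=(Z_1,Z_2)=(\log T^\star,\log C)$. Follow-up ends at a fixed log-time $h\in(-\infty,\infty]$. If $\min(Z_1,Z_2)\le h$, the record is that minimum and its index. Otherwise it says only that the subject was still at risk.

For $p\in L^1(\mathbb R^2)$ define
$$\mathsf Mp(t)=\int_{\mathbb R}p(t,v)\,dv,\qquad \mathsf O_1p(t)=\int_t^\infty p(t,v)\,dv,\qquad \mathsf O_2p(t)=\int_t^\infty p(v,t)\,dv .$$
If $Z$ has density $p$, our target is $\mathsf Mp$, the density of $\log T^\star$. The density $\mathsf Op$ of a record consists of $\mathsf O_1p$ and $\mathsf O_2p$ on $(-\infty,h]$ and an atom of mass $\int_{(h,\infty)^2}p$. Both $\mathsf M$ and $\mathsf O$ are linear contractions in $L^1$.

**Definition 1** (Bounded-frailty class)**.** Fix $B>0$ and a nonempty compact set $\mathcal S$ of positive definite $2\times2$ matrices, each with $\Sigma_{12}\ne\Sigma_{11}$. Let $\Theta$ be the set of $\theta=(\mu,\Sigma)$ with $\Sigma\in\mathcal S$ and $\mu$ a probability measure on $\{|a|\le B\}$. Write $p_\theta=\mu*\varphi_\Sigma$.

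Every positive diagonal covariance is admissible, including the isotropic one in FATUM's forward kernel. Appendix A collects the assumptions. Throughout,
$$\sigma_j=\sqrt{\Sigma_{jj}},\qquad s_j=\frac{\sqrt{\det\Sigma}}{\sigma_j},\qquad \alpha_j=\frac{\Sigma_{jj}-\Sigma_{12}}{\sqrt{\det\Sigma}} .$$

### 3.2 THE ESTIMATOR

Given i.i.d. records $o_1,\dots,o_n$, let $\hat\theta\in\Theta$ be any measurable estimator with
$$\sum_{i}\log\mathsf Op_{\hat\theta}(o_i)\ \ge\ \sup_{\theta\in\Theta}\sum_i\log \mathsf Op_\theta(o_i)-\log^2n. \tag{3}$$
This is approximate maximum likelihood with no factorisation of the two channels. Many frailty laws can have the same likelihood, and any of them may be chosen.

### 3.3 SEPARATING THE MARGIN FROM THE DEPENDENCE

Expand $\mu*\varphi_\Sigma$ in Hermite polynomials and stop at degree $k$. In the coordinate $x=t/\sigma_1$, the marginal density becomes $P\phi$ for a polynomial $P$. The density of observed events becomes
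$$\phi(x)\{P(x)\bar\Phi(\alpha_1x)+Q(x)\phi(\alpha_1x)\},$$
where a second polynomial $Q$ carries the rest of the joint law. For $Q$ to hide $P$, the ratio $-Q/P$ must approximate $R(\alpha_1\cdot)$. But $R$ is bounded on one side and grows like $e^{y^2/2}$ on the other, which limits the cancellation.

**Lemma 1** (Separation)**.** *Let $\beta\ge1$, $\beta^{-1}\le|\alpha|\le\beta$ and $x_0\in[-\beta,\infty]$. There is $K=K(\beta)$ such that, for all $k\ge1$ and all polynomials $P,Q$ of degree at most $k$,*
$$\int_{\mathbb R}|P|\phi\ \le\ K^k\int_{-\infty}^{x_0}\phi(x)\,\big|P(x)\bar\Phi(\alpha x)+Q(x)\phi(\alpha x)\big|\,dx .$$

Adding the truncation error gives an inequality for arbitrary mixtures.

**Lemma 2** (Moment inequality)**.** *There is $K=K(\mathcal S,h)$ such that, for every $\Sigma\in\mathcal S$, finite signed measure $\Delta$ on $\mathbb R^2$ and integer $k\ge1$,*
$$\|\mathsf M(\Delta*\varphi_\Sigma)\|_1\le K^k\Big\{\|\mathsf O(\Delta*\varphi_\Sigma)\|_1+k^{-k/2}\int|a|^k\,d|\Delta|(a)\Big\}. \tag{4}$$

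Proofs in Appendices B.2 and B.3.

**Takeaway.** Undoing the censoring at degree $k$ costs $e^{O(k)}$. For bounded frailty, the error from stopping at degree $k$ falls faster than any exponential. This gap produces the nearly parametric rate.

## 4 RESULTS

### 4.1 STABILITY OF THE SURVIVAL CURVE

For $\varepsilon>0$ put
$$\omega_K(\varepsilon)=\varepsilon\exp\{KL/\log L\},\qquad L=\max\{3,\log(1/\varepsilon)\}.$$

**Theorem 1** (Stability)**.** *There is $K=K(B,\mathcal S,h)$ such that, for all $\theta,\theta'\in\Theta$ and $\varepsilon>0$,*
$$\|\mathsf Op_\theta-\mathsf Op_{\theta'}\|_1\le\varepsilon\quad\Longrightarrow\quad\|\mathsf Mp_\theta-\mathsf Mp_{\theta'}\|_1\le\omega_K(\varepsilon).$$
*In particular, within $\Theta$ the record law determines the law of $T^\star$ on all of $(0,\infty)$.*

**Corollary 1** (Covariates and misspecification)**.** *Let $q_x$ be an arbitrary conditional density of $Z$ given $X=x$. Let $\theta_x,\hat\theta_x\in\Theta$ be measurable in $x$. Suppose that, for some $\eta\ge0$ and $\varepsilon>0$,*
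$$\mathbb E_X\|q_X-p_{\theta_X}\|_1\le\eta,\qquad \mathbb E_X\|\mathsf Oq_X-\mathsf Op_{\hat\theta_X}\|_1\le\varepsilon .$$
*Then $\mathbb E_X\|\mathsf Mq_X-\mathsf Mp_{\hat\theta_X}\|_1\le\eta+2\omega_K(\varepsilon+\eta)$.*

Proofs in Appendix B.5. The corollary places no condition on the covariate space or the fitting algorithm. When $\eta=0$, any polynomial rate for fitting the records within $\Theta$ passes to the conditional survival curves with the same exponent, up to $o(1)$.

Theorem 1 also makes independence refutable within the class. Take $\Sigma=I\in\mathcal S$, and let $A$ be $(0,0)$ or $(m,m)$ with equal probability, where $0<m\le B/\sqrt2$. The hazard that Kaplan–Meier estimates averages two distinct normal hazards with weights proportional to $\bar\Phi(t)^2$ and $\bar\Phi(t-m)^2$. The true marginal hazard uses $\bar\Phi(t)$ and $\bar\Phi(t-m)$, so the two differ. By Theorem 1 they differ for every member of $\Theta$ with this record law. No such member has independent times.

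### 4.2 THE MINIMAX RATE

**Theorem 2** (Minimax rate)**.** *Fix $B,\mathcal S,h$ as in §3.1.*

*(i) There is $K$ such that, for all large $n$, every estimator satisfying (3) has*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\|\mathsf Mp_{\hat\theta}-\mathsf Mp_\theta\|_1\le n^{-1/2}\exp\Big\{K\frac{\log n}{\log\log n}\Big\}.$$

*(ii) For every $\Sigma\in\mathcal S$ and $t_0\in\mathbb R$ there is $c>0$ such that, for all large $n$,*
$$\inf_{\hat S}\ \sup_{\mu:(\mu,\Sigma)\in\Theta}\mathbb E_{\mu,\Sigma}\big|\hat S-\mathbb P_{\mu,\Sigma}(\log T^\star>t_0)\big|\ge n^{-1/2}\exp\Big\{c\frac{\log n}{\log\log n}\Big\}.$$
*The infimum is over all estimators, which may depend on $\Sigma$.*

Proofs in Appendices B.6 and B.7.

**Takeaway.** Within $\Theta$, dependent censoring preserves the exponent $1/2$. Its cost nevertheless exceeds every power of $\log n$, even at a time inside follow-up, where Kaplan–Meier has rate $n^{-1/2}$ under independence.

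### 4.3 THE EXACT TAIL THRESHOLD

Now fix a known positive definite $\Sigma$ and allow unbounded frailty. Put
$$\nu^2=\operatorname{Var}(\xi_2-\xi_1),\qquad w=\frac{\Sigma_{11}-\Sigma_{12}}{\nu^2},\qquad \iota=\operatorname{sign}w,\qquad U=A_1+w(A_2-A_1).$$
For $\tau\ge0$, let $\mathcal T(\tau)$ be the set of laws $\mu$ on $\mathbb R^2$ with
$$\sup_{x\ge0}\ e^{-\tau^2x^2/2}\,\mathbb E_\mu e^{-\iota xU}<\infty. \tag{5}$$
This restricts one tail of $U$ and nothing else.

**Theorem 3** (Tail threshold)**.** *Let $\Sigma$ be known, with $\Sigma_{12}\ne\Sigma_{11}$, and let $h\in(-\infty,\infty]$. In model (1) with $\mu\in\mathcal T(\tau)$, the record law determines the law of $T^\star$ if and only if*
$$\tau<\tau_\star:=|\Sigma_{11}-\Sigma_{12}|/\nu .$$

Proof in Appendix B.8. For $\Sigma=\sigma^2I$ we have $U=(A_1+A_2)/2$ and $\tau_\star^2=\sigma^2/2$. The average frailty must then have a left tail bounded by a Gaussian strictly narrower than the average noise.

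### 4.4 WHAT CANNOT BE RECOVERED

**Proposition 1** (Two obstructions)**.** *Fix a positive definite $\Sigma$, any $B>0$, and $h=\infty$.*

*(i) If $\Sigma_{12}=\Sigma_{11}$, there are two frailty laws on $\{|a|\le B\}$ with the same record law and different laws of $T^\star$.*

*(ii) For every positive $\lambda\ne1$, there are two frailty laws on $\{|a|\le B\}$ with the same record law, the same two margins, and different laws of $\min(T^\star,\lambda C)$.*

Proof in Appendix B.9. Part (i) shows that the restriction on $\Sigma$ is necessary.

The shape of the noise also matters. Let $T^\star$ and $C$ be independent exponentials given their rates, which corresponds to extreme-value noise in (1). The rates $(2,2)$ and an equal mixture of $(1,3)$ and $(3,1)$ both give observed subdensities $2e^{-4t}$ for each outcome. Their survival curves are $e^{-2t}$ and $(e^{-t}+e^{-3t})/2$.

## 5 DISCUSSION AND CONCLUSION

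In the bounded-frailty Gaussian class, a two-channel model need not factorise to recover survival. Maximising the likelihood of the records gives the event-time law at a nearly parametric rate. It therefore also gives the law of a record under any new censoring schedule that replaces $C$ and is independent of $T^\star$. The rescaling $C\mapsto\lambda C$ of Anonymous (2027) needs more, because it depends on a part of the joint law that remains unidentified.

Model (1) is an assumption about the population, and adding noise during training does not make it true. The approximation error $\eta$ of Corollary 1 concerns the latent law and cannot be read from the records. Our constants depend on $B$, $\mathcal S$ and $h$ and may be very large, so we make no claim about particular sample sizes. Nor do we show that a trained score network lies in $\Theta$ or satisfies (3).

The best constant in Theorem 2 remains open, as do the rates for unbounded frailty below the threshold of Theorem 3.

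## APPENDIX A ASSUMPTIONS

- **(A0)** The log-times follow (1), and $h\in(-\infty,\infty]$ is fixed and known.
- **(A1)** $|A|\le B$ almost surely, for a known $B$.
- **(A2)** $\Sigma$ belongs to a known compact set $\mathcal S$ of positive definite matrices.
- **(A3)** $\Sigma_{12}\ne\Sigma_{11}$ throughout $\mathcal S$.

Theorems 1 and 2 use all four. Theorem 3 takes $\mathcal S$ to be one matrix and replaces (A1) by (5).

Below, $K$ and $c$ are positive constants that may change between occurrences. They depend only on the fixed quantities in the statement being proved, and never on $k$, $n$ or $\varepsilon$. We write $\mathrm{He}_j$ for the probabilists' Hermite polynomials and $|a|_\Sigma^2=a^\top\Sigma^{-1}a$. We use $\int\mathrm{He}_j^2\phi=j!$ and $\int|x|^k\phi\le k^{k/2}$.

## APPENDIX B PROOFS

### B.1 TWO ELEMENTARY INEQUALITIES

These are standard inequalities of Remez and three-circles type, proved here in the form we need. Write $\langle F\rangle_I$ for the average of $|F|$ over an interval $I$, and put $r_0=2\cdot88^2$.

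**Lemma 3.** *Let $\rho>0$, $J=[-2\rho,2\rho]$, and let $I\subset J$ be an interval of length $\rho$.*

*(a) If $P$ has degree at most $k$, with $k\ge1$, then $\sup_{|z|\le r\rho}|P(z)|\le(44r)^k\langle P\rangle_I$ for all $r\ge1$.*

*(b) If $F$ is entire and $S=\sup_{|z|\le r_0\rho}|F(z)|$, then $\sup_J|F|\le90\sqrt{S\langle F\rangle_I}$.*

*Proof.* (a) Map $I$ affinely onto $[-1,1]$. The disc $|z|\le r\rho$ goes into $|\zeta|\le5r$. The $j$th Legendre coefficient of $P$ has modulus at most $(2j+1)\langle P\rangle_I$. By Laplace's integral formula, the $j$th Legendre polynomial has modulus at most $(2|\zeta|+1)^j\le(11r)^j$. Sum over $j\le k$ and use $(k+1)^2\le4^k$.

(b) Assume $F\not\equiv0$. By Cauchy's estimates, the Taylor polynomial of degree $k$ approximates $F$ on $J$ within $88^{-2k}S$. Applying (a) to it with $r=2$ gives
$$\sup_J|F|\le88^k\langle F\rangle_I+2\cdot88^{-k}S .$$
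Choose $k\ge1$ with $88^{k-1}\le\sqrt{S/\langle F\rangle_I}<88^k$. □

### B.2 LEMMA 1: SEPARATION

*Proof.* Choose $\kappa=\kappa(\beta)\ge\beta$ with $e^{\kappa^2/(2\beta^2)}\ge4\cdot88^2$, and put $\rho=\kappa\sqrt k$. Let $\|\cdot\|$ be the supremum norm on $J=[-2\rho,2\rho]$, and let
$$F(x)=P(x)R(\alpha x)+Q(x).$$

*Step 1 (the two sides).* $J$ contains an interval of length $\rho$ on which $\alpha x\ge0$, so that $R(\alpha x)\le2$. It contains another on which $\alpha x\le-|\alpha|\rho$, so that $R(\alpha x)\ge4\cdot88^{2k}$. Apply Lemma 3(a) to $Q$ on the first interval and to $P$ on the second:
$$\|Q\|\le88^k(\|F\|+2\|P\|),\qquad \|P\|\le\tfrac14\,88^{-k}(\|F\|+\|Q\|).$$
Substitution gives
$$\|P\|\le\|F\|,\qquad\|Q\|\le3\cdot88^k\|F\|. \tag{6}$$

*Step 2 (restriction to early times).* By (6), Lemma 3(a) and the growth bound on $R$, we have $\sup_{|z|\le r_0\rho}|F|\le K^k\|F\|$. Lemma 3(b) with $I=[-2\rho,-\rho]$ then yields $\|F\|\le K^k\langle F\rangle_I$. Moreover $I\subset(-\infty,x_0]$, and $\phi(x)\phi(\alpha x)\ge K^{-k}$ on $I$. Hence
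$$\|P\|\le K^k\int_{-\infty}^{x_0}\phi(x)\phi(\alpha x)|F(x)|\,dx .$$

*Step 3 (the whole line).* Lemma 3(a) gives $|P(x)|\le44^k\max\{1,|x|/\rho\}^k\|P\|$. Since $\rho\ge\sqrt k$, it follows that $\int|P|\phi\le2\cdot44^k\|P\|$. □

### B.3 LEMMA 2: THE MOMENT INEQUALITY

*Proof.* Assume the moment in (4) is finite. Expand $\varphi_\Sigma(z-a)$ in $a$ through degree $k-1$. The integral form of the remainder has $L^1(dz)$ norm at most
$$\frac{\|(a\cdot\nabla)^k\varphi_\Sigma\|_1}{k!}=\frac{|a|_\Sigma^k}{k!}\int|\mathrm{He}_k|\phi\le\frac{|a|_\Sigma^k}{\sqrt{k!}} .$$
Thus $\Delta*\varphi_\Sigma=\pi\varphi_\Sigma+r$, where $\pi$ is a polynomial of total degree below $k$ and $\|r\|_1\le K^kk^{-k/2}\int|a|^kd|\Delta|$. Because $\mathsf M$ and $\mathsf O$ are contractions, it suffices to prove $\|\mathsf M(\pi\varphi_\Sigma)\|_1\le K^k\|\mathsf O(\pi\varphi_\Sigma)\|_1$.

Set $z_1=\sigma_1x$ and $z_2=(\Sigma_{12}/\sigma_1)x+s_1y$. Then $\varphi_\Sigma\,dz=\phi(x)\phi(y)\,dx\,dy$, and $z_2>z_1$ means $y>\alpha_1x$. Write $\pi=\sum_jP_j(x)\mathrm{He}_j(y)$. For $j\geq1$ we have $\int_y^\infty\mathrm{He}_j\phi=\mathrm{He}_{j-1}(y)\phi(y)$. So, as densities in $x$,
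$$\mathsf M(\pi\varphi_\Sigma)=P_0\phi,\qquad \mathsf O_1(\pi\varphi_\Sigma)=\phi(x)\{P_0(x)\bar\Phi(\alpha_1x)+Q(x)\phi(\alpha_1x)\},$$
where $Q=\sum_{j\ge1}P_j(x)\mathrm{He}_{j-1}(\alpha_1x)$ has degree below $k$. By (A2) and (A3), Lemma 1 applies with $x_0=h/\sigma_1$ and one $\beta$ for all of $\mathcal S$. □

### B.4 RECOVERING THE NOISE COVARIANCE

**Lemma 4.** *If $\theta,\theta'\in\Theta$ and $\|\mathsf Op_\theta-\mathsf Op_{\theta'}\|_1\le e^{-L}$ with $L$ large enough, then $\|\Sigma-\Sigma'\|_{\rm op}\le KL^{-1/4}$.*

*Proof.* Conditioning on $A$ and $Z_j$ gives, for $j=1,2$,
$$\mathsf O_jp_\theta(t)=\int\phi_{\sigma_j}(t-a_j)\,\bar\Phi\Big(\alpha_j\frac{t-a_j}{\sigma_j}-\frac{a_{3-j}-a_j}{s_j}\Big)\,d\mu(a).$$
This function is entire. Uniformly on $\Theta$, for complex $z$ and real $t$,
$$|\mathsf O_jp_\theta(z)|\le Ke^{K|z|^2},\qquad \mathsf O_jp_\theta(t)\le Ke^{-ct^2}. \tag{7}$$
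Since $\log\bar\Phi(u)=-\max(u,0)^2/2+O(\log(2+|u|))$, we also have, uniformly for $t\ge1$,
$$\log\mathsf O_jp_\theta(\pm t)=-\tfrac12\ell_j^\pm t^2+O(t),\qquad \ell_j^\pm=\frac{1+\max(\pm\alpha_j,0)^2}{\sigma_j^2}. \tag{8}$$

Take $\rho=\kappa\sqrt L$ with $\kappa>0$ small, and $L$ so large that $\rho\ge\max(1,-h)$. Apply Lemma 3(b) to $F=\mathsf O_j(p_\theta-p_{\theta'})$ with $I=[-2\rho,-\rho]$. It gives $|F(\pm\rho)|\le Ke^{-L/2+K\rho^2}$. By (8), both densities are at least $e^{-K\rho^2}$ at $\pm\rho$. For $\kappa$ small and $L$ large, their ratio at these points therefore lies in $[1/2,2]$. By (8) again, each $\ell_j^\pm$ differs between $\theta$ and $\theta'$ by at most $KL^{-1/2}$.

Finally, the definitions give
$$\sigma_j^{-2}=\min(\ell_j^+,\ell_j^-),\qquad \alpha_j|\alpha_j|=\sigma_j^2(\ell_j^+-\ell_j^-),\qquad \frac{\Sigma_{12}}{\sigma_1\sigma_2}=\frac{1-\alpha_1\alpha_2}{\sqrt{(1+\alpha_1^2)(1+\alpha_2^2)}} .$$
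The last identity follows from $1+\alpha_j^2=\Sigma_{jj}\nu^2/\det\Sigma$ and $1-\alpha_1\alpha_2=\Sigma_{12}\nu^2/\det\Sigma$. On $\mathcal S$, these formulas make $\Sigma$ a Hölder function of the $\ell_j^\pm$ with exponent $1/2$. □

### B.5 THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* By enlarging $K$, it suffices to treat small $\varepsilon=e^{-L}$. Let $\delta=\|\Sigma-\Sigma'\|_{\rm op}$, so that $\delta\le KL^{-1/4}$ by Lemma 4. For large $L$, the matrix $\Sigma_0=\Sigma-\delta I$ lies in a fixed compact neighbourhood of $\mathcal S$ that still satisfies (A2) and (A3).

Move the remaining noise into the frailty:
$$p_\theta-p_{\theta'}=\Delta*\varphi_{\Sigma_0},\qquad \Delta=\mu*\mathcal N(0,\Sigma-\Sigma_0)-\mu'*\mathcal N(0,\Sigma'-\Sigma_0).$$
Both added covariances lie between $0$ and $2\delta I$. With $k=\lceil8L/\log L\rceil$, Minkowski's inequality gives
$$k^{-k/2}\int|a|^kd|\Delta|\le2\big(Bk^{-1/2}+K\sqrt\delta\big)^k\le K^kL^{-k/8}\le K^k\varepsilon .$$
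Lemma 2 now gives $\|\mathsf Mp_\theta-\mathsf Mp_{\theta'}\|_1\le K^k\varepsilon$, which is the claimed bound. Identification follows because $\omega_K(\varepsilon)\to0$ as $\varepsilon\to0$. □

*Proof of Corollary 1.* Put $e_x=\|\mathsf Op_{\theta_x}-\mathsf Op_{\hat\theta_x}\|_1$ and $\bar e=\varepsilon+\eta$, so that $\mathbb Ee_X\le\bar e$. The ratio $\omega_K(u)/u$ is nonincreasing in $u$. Theorem 1 therefore gives
$$\|\mathsf Mp_{\theta_x}-\mathsf Mp_{\hat\theta_x}\|_1\le\omega_K(e_x+\bar e)\le(e_x+\bar e)\,\omega_K(\bar e)/\bar e .$$
Take expectations and add $\mathbb E\|\mathsf Mq_X-\mathsf Mp_{\theta_X}\|_1\le\eta$. □

### B.6 THEOREM 2(i): THE UPPER BOUND

*Proof.* Write $f_\theta=\mathsf Op_\theta$, and let $f_0$ be the true record density.

*Step 1 (a finite partition).* By (7), choose $r$ of order $\sqrt{\log n}$ so that the envelope $Ke^{-ct^2}$ has integral at most $n^{-2}$ outside $[-r,r]$. Cauchy's estimates on $|z|=2r$ show that a Taylor polynomial of degree $N=O(\log n)$ approximates each $\mathsf O_jp_\theta$ on $[-r,r]$ within $n^{-3}$. Its coefficients, in the variable $t/r$, are bounded by $n^{K}$.

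Round these coefficients and the atom of $f_\theta$ to a grid of mesh $n^{-3}/(N+1)$. This partitions $\Theta$ into at most $e^{K\log^2n}$ cells. Two densities in one cell differ by at most $3n^{-3}$ on $[-r,r]$ and at the atom. Let $u$ be the pointwise supremum of the densities in a cell. For large $n$, every $\theta$ in that cell satisfies $\int(u-f_\theta)\le4n^{-2}$.

*Step 2 (distant cells have low likelihood).* Suppose the cell contains $\theta$ with $\|\sqrt{f_\theta}-\sqrt{f_0}\|_2\ge d$. By Cauchy–Schwarz,
$$\int\sqrt{uf_0}\le\int\sqrt{f_\theta f_0}+\int\sqrt{(u-f_\theta)f_0}\le1-d^2/2+2/n .$$
If $\hat\theta$ lies in this cell, (3) forces $\prod_i(u/f_0)(o_i)\ge e^{-\log^2n}$. Markov's inequality for the square root of this product bounds the probability of that event by $\exp\{\tfrac12\log^2n-\tfrac12nd^2+2\}$.

Take $d$ to be a large constant times $n^{-1/2}\log n$ and sum over cells. With probability at least $1-1/n$, we get $\|f_{\hat\theta}-f_0\|_1\le2\|\sqrt{f_{\hat\theta}}-\sqrt{f_0}\|_2\le2d$. By Theorem 1 the risk is at most $\omega_K(2d)+2/n$, which has the stated form. □

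### B.7 THEOREM 2(ii): THE LOWER BOUND

All our constructions use the following identities. For a Schwartz function $G$ on $\mathbb R^2$, differentiation under the integral gives
$$\mathsf M\partial_1G=(\mathsf MG)',\qquad \mathsf O_1\partial_1G(t)=(\mathsf O_1G)'(t)+G(t,t),\qquad \mathsf O_2\partial_1G(t)=-G(t,t). \tag{9}$$

*Proof.* We may take $h=\infty$, since a finite horizon only discards information. Write $\alpha=\alpha_1$, and define
$$\|g\|_*^2=\int\frac{g^2}{\varphi_\Sigma},\qquad \|g\|_{\rm obs}^2=\sum_{j=1}^2\int\frac{(\mathsf O_jg)^2}{\mathsf O_j\varphi_\Sigma}.$$
By Cauchy–Schwarz, both $\|g\|_{\rm obs}$ and $\|g\|_1$ are at most $\|g\|_*$. Throughout, $k$ is large.

*Step 1 (approximating the Mills ratio).* Let
$$W(y)=(1+y^2)\frac{\phi(y/\alpha)\phi(y)^2}{\bar\Phi(y)},\qquad \|f\|_W^2=\int(f^2+f'^2)W .$$
With $\kappa=1/(4\alpha^2)$, we have $W(y)\le Ke^{-y^2/2}$ everywhere and $W(y)\le Ke^{-(1+\kappa)y^2}$ for $y\le0$. For a constant $\delta\in(0,1)$, truncate (2) to the polynomial
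$$R_k(y)=\int_0^{\delta\sqrt k}e^{-u^2/2}\sum_{j=0}^k\frac{(-uy)^j}{j!}\,du .$$

The bounds on $W$ give $\|e^{-u\,\cdot}\|_W\le K(1+u)e^{u^2/(2+2\kappa)}$ for $u\geq 0$. So the range $u>\delta\sqrt k$ contributes at most $Ke^{-c\delta^2k}$ to $\|R-R_k\|_W$.

For $u\le\delta\sqrt k$, the Taylor remainder of $e^{-uy}$ is at most $|uy|^{k+1}e^{u|y|}/(k+1)!$, and its derivative is at most $u|uy|^ke^{u|y|}/k!$. Cauchy–Schwarz gives
$$\big\||y|^me^{u|y|}\big\|_{L^2(\phi)}\le2(4m)^{m/2}e^{2u^2}.$$
Hence the remainder has $W$-norm at most $K(1+u)(K\delta)^k$, with $K$ independent of $\delta$. Fixing $\delta$ small yields
$$\|R-R_k\|_W\le Ke^{-ck}. \tag{10}$$

*Step 2 (a nearly invisible perturbation).* Let $\gamma$ be the second coordinate of $\Sigma^{-1}(1,1)^\top$, so that $\partial_2\varphi_\Sigma(t,t)=-\gamma t\varphi_\Sigma(t,t)$. Put $Q(t)=-s_1R_k(\alpha t/\sigma_1)$ and
$$H(z)=\varphi_\Sigma(z)\big\{Q(z_1)+(z_2-z_1)(1+\gamma z_1Q(z_1))\big\},\qquad G=\varphi_\Sigma-\partial_2H,\qquad g_k=\partial_1G .$$
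Then $G(t,t)=0$ and $\mathsf MG=\phi_{\sigma_1}$. With $x=t/\sigma_1$ we have $\varphi_\Sigma(t,t)=\phi(x)\phi(\alpha x)/(\sigma_1s_1)$, so
$$\mathsf O_1G(t)=\mathsf O_1\varphi_\Sigma(t)+H(t,t)=\sigma_1^{-1}\phi(x)\phi(\alpha x)\,(R-R_k)(\alpha x).$$
By (9), $\mathsf O_2g_k=0$ and $\mathsf O_1g_k$ is the derivative of this expression. Since $\mathsf O_1\varphi_\Sigma=\sigma_1^{-1}\phi(x)\bar\Phi(\alpha x)$, we obtain from (9) and (10)
$$\|g_k\|_{\rm obs}\le K\|R-R_k\|_W\le Ke^{-ck},\qquad \int_{t_0}^\infty\mathsf Mg_k=-\phi_{\sigma_1}(t_0). \tag{11}$$

*Step 3 (realising it with bounded frailty).* The absolute coefficients of $R_k$ sum to at most $R(-1)$. Thus $g_k/\varphi_\Sigma$ is a polynomial of degree at most $k+4$ whose absolute coefficients sum to at most $K^k$. For a multi-index $m$,
$$z_i\,\partial^m\varphi_\Sigma=-(\Sigma\nabla)_i\,\partial^m\varphi_\Sigma-m_i\,\partial^{m-e_i}\varphi_\Sigma .$$
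Iterating gives $g_k=\sum_{|m|\le k+4}b_m\partial^m\varphi_\Sigma$ with $\sum|b_m|\le k^{Kk}$. Also $b_0=\int g_k=0$.

Let $N\ge k+4$, and give the polynomials of degree at most $N$ the supremum norm on $[-B/2,B/2]$. By Lemma 3(a) with $\rho=B$ and Cauchy's estimate, the functional $P\mapsto P^{(j)}(0)$ has norm at most $j!B^{-j}44^N$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\lambda_j$ on that interval with the same bound on its total variation norm. Define
$$\Delta_k=\sum_m(-1)^{|m|}b_m\,\lambda_{m_1}\otimes\lambda_{m_2}.$$
This measure has mass zero and is supported in $\{|a|\le B\}$. Its norm satisfies $\|\Delta_k\|\le k^{K_0k}44^{2N}$, for an integer $K_0$ independent of $N$.

Expand $\varphi_\Sigma(z-a)$ in $a$. The terms through degree $N$ integrate against $\Delta_k$ to exactly $g_k$. The term of degree $j$ has $\|\cdot\|_*$ norm $|a|_\Sigma^j/\sqrt{j!}$. With $N=(2K_0+2)k$, we conclude that for large $k$
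$$\|\Delta_k*\varphi_\Sigma-g_k\|_*\le k^{K_0k}(K/\sqrt N)^N\le e^{-k}.$$
Together with (11), this gives constants $c_1,K_1>0$ such that
$$\|\Delta_k\|\le k^{K_1k},\qquad\|\Delta_k*\varphi_\Sigma\|_{\rm obs}\le e^{-c_1k},\qquad\Big|\int_{t_0}^\infty\mathsf M(\Delta_k*\varphi_\Sigma)\Big|\ge\tfrac12\phi_{\sigma_1}(t_0). \tag{12}$$

*Step 4 (two hypotheses).* Take $k=\lfloor\log n/(4K_1\log\log n)\rfloor$ and $\eta=n^{-1/2}e^{c_1k/2}$. For large $n$ we have $\|\Delta_k\|\le n^{1/4}$, and hence $\eta\|\Delta_k\|\le1/2$. Therefore
$$\mu_\pm=\tfrac12\delta_{(0,0)}+\frac{|\Delta_k|}{2\|\Delta_k\|}\pm\eta\Delta_k$$
are probability measures on $\{|a|\le B\}$.

Both record densities are at least $\tfrac12\mathsf O\varphi_\Sigma$. By (12), their $\chi^2$ divergence is at most $8\eta^2e^{-2c_1k}=o(1/n)$. The total variation distance between the two $n$-sample laws thus tends to zero. Their survival probabilities at $t_0$ differ by at least $\eta\,\phi_{\sigma_1}(t_0)$. By Le Cam's two-point inequality, every estimator has risk at least $\eta\,\phi_{\sigma_1}(t_0)/4$ under one of them, for large $n$. □

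### B.8 THEOREM 3: THE TAIL THRESHOLD

Use the coordinates $u=z_1+w(z_2-z_1)$ and $v=z_2-z_1$, which have Jacobian one. The choice of $w$ makes the two noise coordinates independent:
$$\varphi_\Sigma(z)=\phi_\varsigma(u)\phi_\nu(v),\qquad \varsigma^2=\Sigma_{11}-w^2\nu^2=\Sigma_{11}-\tau_\star^2>0.$$
In these coordinates $z_1=u-wv$ and $\partial_2=w\partial_u+\partial_v$. The diagonal is $v=0$.

*Proof of identification for $\tau<\tau_\star$.* Let $p,p'$ come from $\mathcal T(\tau)$ and have the same record law. The noise in $u$ is independent of $(A,Z_2-Z_1)$. So $\mathsf O_1p$ is the convolution of $\phi_\varsigma$ with a finite measure, and is entire. The same holds for $p'$, and therefore $\mathsf O_1p=\mathsf O_1p'$ on all of $\mathbb R$. Consequently
$$g:=\mathsf M(p-p')=(\mathsf M-\mathsf O_1)p-(\mathsf M-\mathsf O_1)p'.$$

Each term on the right is a subdensity of $Z_1$ on the event $\{v<0\}$. On this event $-\iota z_1=-\iota u+|w|v\le-\iota u$. By (5), the transform $\Lambda(\zeta)=\int e^{-\iota\zeta t}g(t)\,dt$ is analytic for $\operatorname{Re}\zeta>0$, continuous up to the boundary, and satisfies
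$$|\Lambda(x+iy)|\le Ke^{qx^2/2}\quad(x\ge0),\qquad q:=\varsigma^2+\tau^2<\Sigma_{11}.$$
Also $g$ is a difference of Gaussian mixtures with variance $\Sigma_{11}$, so $|\Lambda(iy)|\le2e^{-\Sigma_{11}y^2/2}$. Thus $F(\zeta)=\Lambda(\zeta)e^{-q\zeta^2/2}$ obeys
$$|F(x+iy)|\le Ke^{qy^2/2},\qquad |F(iy)|\le2e^{-(\Sigma_{11}-q)y^2/2}. \tag{13}$$

For $\delta>0$, consider $F(\zeta)e^{iq\delta\zeta^2/4}$ on the sector $y\ge\delta x\ge0$. The multiplier has modulus $e^{-q\delta xy/2}$, so the product is bounded by $\max(K,2)$ on both boundary rays. It has order at most two, and the sector has opening less than $\pi/2$. The Phragmén–Lindelöf principle gives the same bound inside. Let $\delta\downarrow0$ and use $F(\bar\zeta)=\overline{F(\zeta)}$ to see that $F$ is bounded on the right half-plane.

A nonzero bounded analytic function on that half-plane, continuous up to the boundary, satisfies $\int\log|F(iy)|\,(1+y^2)^{-1}dy>-\infty$ (Koosis, 1988, Ch. III). By (13) this integral is $-\infty$. Hence $F=0$, and so $g=0$. □

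*Proof of failure for $\tau\ge\tau_\star$.* Choose smooth compactly supported functions $b,\chi_0,\chi_1$, and put $\psi_i=\chi_i*\phi_\nu$. We require:

- $b\ge0$ is nonzero and supported in $\{\iota u\ge|w|\}$;
- $\chi_0\ge0$ is even and supported in $[-1,1]$, with $\psi_0(0)=1$;
- $\chi_1$ is odd, with $\psi_1'(0)=1$.

Parity gives $\psi_0'(0)=\psi_1(0)=0$. Define the Schwartz functions
$$m(u)=\int_0^\infty b(u+wv)\psi_0(v)\,dv,$$
$$\Gamma=b(u)\chi_0(v)+\partial_2\big\{m(u)\chi_0(v)-(b+wm')(u)\chi_1(v)\big\}, \tag{14}$$
and let $G=\Gamma*\varphi_\Sigma$. Then
$$G(t,t)=\big(\phi_\varsigma*\{b+wm'-(b+wm')\}\big)(t)=0,$$
$$\mathsf O_1G(t)=\int_0^\infty(b*\phi_\varsigma)(t+wv)\,\psi_0(v)\,dv-(m*\phi_\varsigma)(t)=0 .$$
The $\partial_2$ term does not contribute to $\mathsf MG$. So $\mathsf MG$ is positive and integrable, and in particular not constant.

Put $\Delta=\partial_1\Gamma$, which has integral zero. By (9), $\mathsf O(\Delta*\varphi_\Sigma)=0$ and $\mathsf M(\Delta*\varphi_\Sigma)\ne0$. The normalised positive and negative parts of $\Delta$ therefore give the same record law and different laws of $T^\star$.

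It remains to check (5). The function $\Delta$ is a finite sum of derivatives of $b$ or $m$, multiplied by smooth compactly supported functions of $v$. For $x\ge0$ and each fixed $l$, we have $\int e^{-\iota xu}|b^{(l)}(u)|\,du\le Ke^{-x|w|}$, and hence
$$\int e^{-\iota xu}|m^{(l)}(u)|\,du\le Ke^{-x|w|}\int e^{x|w|v}\psi_0(v)\,dv\le Ke^{w^2\nu^2x^2/2}.$$
Both laws therefore belong to $\mathcal T(\tau_\star)\subset\mathcal T(\tau)$. □

### B.9 PROPOSITION 1

*Proof.* (i) Here $w=0$. The construction (14) still applies, with no restriction on the location of $b$, and $m$ is now a multiple of $b$. Choose $b,\chi_0,\chi_1$ with small supports near zero. Then $\Delta$ is supported in $\{|a|\le B\}$, and its normalised positive and negative parts are the required laws.

(ii) Put $l=\log\lambda\ne0$. For even $\chi$, the function $\psi=\chi*\phi_\nu$ is even and
$$\psi(l)=e^{-l^2/(2\nu^2)}\int\chi(v)\phi_\nu(v)\cosh(lv/\nu^2)\,dv .$$
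Since $\cosh(lv/\nu^2)$ is not constant near zero, there is a smooth even $\chi$ of arbitrarily small support with $\psi(0)=0$ and $\psi(l)\ne0$.

Let $b\ge0$ be a nonzero smooth bump near zero, and set $\Delta=\partial_1\partial_2\{b(u)\chi(v)\}$. Then $\Delta*\varphi_\Sigma=\partial_1\partial_2H$, where $H=(b*\phi_\varsigma)(u)\psi(v)$. Both margins of $\partial_1\partial_2H$ vanish. The function $H$ and its gradient vanish on the diagonal, so (9) with $G=\partial_2H$ gives $\mathsf O(\Delta*\varphi_\Sigma)=0$.

On the other hand, the integral of $\Delta*\varphi_\Sigma$ over $\{z_1>t,\ z_2+l>t\}$ is
$$H(t,t-l)=(b*\phi_\varsigma)(t-wl)\,\psi(l)\ne0.$$
The normalised positive and negative parts of $\Delta$ are the required laws. □
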